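# A Short Stability Proof for Data-based Moving Horizon Estimation with Irregular Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the stability theorem of Wolff, Krauss, Lopez and Müller for sample- and data-based moving horizon estimation. The setting is a controllable linear system with bounded states and inputs, persistently exciting offline data with bounded noise, and sample-based detectability on the whole state space. One inequality shows that the data-based cost dominates the misfit of an exact system trajectory, and the triangle inequality then bounds the estimation error. We obtain the original horizon condition and the original gains. For discount factors of at least $1/3$, the original weights give an offline-noise gain that is independent of the noise level. For smaller discount factors, we either correct one weight bound or let that gain depend on the noise level. Two examples show that, in general, neither this proviso nor detectability on the whole state space can be dropped.

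*Keywords:* Moving horizon estimation, Data-based estimation, Irregular sampling, Robust stability

## 1. Introduction

This note concerns the reconstruction of the state of a dynamical system from its inputs and outputs. Moving horizon estimation (MHE) does this by repeatedly fitting a trajectory to the latest measurements, subject to known state constraints (Rawlings et al., 2017).

If the system is linear but unknown, recorded trajectories can replace the model (Willems et al., 2005). Wolff et al. (2024) built an MHE scheme on this idea and proved that it tolerates noise in the recordings. More recent data-based schemes address sample complexity (Duan et al., 2026), outliers (Yao et al., 2026) and nonlinear dynamics (Huang et al., 2026).

A further difficulty arises when outputs are measured only occasionally. Krauss et al. (2025a,b) developed a detectability notion and a model-based estimator for this situation. Wolff et al. (2025) joined the two lines of work and proved practical robust exponential stability of the resulting scheme. We know of no other proof of their theorem. Their argument substitutes the data equations into the detectability estimate, expands the result into nine squared terms, and compares those containing optimization variables with the cost. The candidate solution and the final recursion are taken from earlier papers.

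Here we keep the data and the detectability estimate apart. Every feasible point of the estimator (Section 3) determines an exact trajectory of the system. The misfit of that trajectory is bounded by the cost, with no reference to the true state or to optimality. Detectability then enters through a single triangle inequality, and the stability bound (Section 4) follows by a direct induction.

Several ingredients are not new. The candidate solution is that of Wolff et al. (2024). Restarting the detectability estimate at a sampling instant is due to Krauss et al. (2025b), and contraction over one horizon follows Schiller et al. (2023). All three also appear in Wolff et al. (2025). For model-based MHE, an argument with square roots of costs is used in arXiv:2612.19720.

Two points in the December 2025 statement of the theorem need care.

- Detectability is assumed there only for initial states in the constraint set, but it is applied outside that set. We assume it on the whole state space, which is equivalent if the constraint set has an interior point.
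- A geometric sum in one weight bound lacks its first term. Our proof absorbs this for discount factors $\eta\ge1/3$. For smaller $\eta$ the printed bound still holds, but its offline-noise gain may have to depend on the noise level.

Section 5 shows that these qualifications belong to the theorem and are not caused by our proof.

## 2. Preliminaries and Setup

We write $\mathbb I_{[a,b]}$ for the integers in $[a,b]$ and $\|\cdot\|$ for the Euclidean norm, and we set $\|x\|_P^2=x^\top Px$ for $P\succeq0$. For $P_1,P_2\succ0$, the number $\lambda_{\max}(P_2,P_1)$ is the least $\lambda$ with $P_2\preceq\lambda P_1$. The class $\mathcal K$ consists of the continuous, strictly increasing functions on $[0,\infty)$ that vanish at zero. We use $0^0=1$. The vector $x_{[a,b]}$ stacks $x(a),\dots,x(b)$. The Hankel matrix $H_\ell(x_{[0,N-1]})$ has the columns $x_{[j,j+\ell-1]}$, $j\in\mathbb I_{[0,N-\ell]}$.

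The system is

$$x(t+1)=Ax(t)+Bu(t),\qquad y(t)=Cx(t)+Du(t),\tag{1}$$

with $x(t)\in\mathbb R^n$, $u(t)\in\mathbb R^m$ and $y(t)\in\mathbb R^p$.

**Definition 1.** We call $u_{[0,N-1]}$ *persistently exciting of order $\ell$* if $H_\ell(u_{[0,N-1]})$ has full row rank.

We use the following classical rank condition (Willems et al., 2005). Appendix B proves it for completeness.

**Lemma 1.** *Let $(A,B)$ be controllable, and let $(u^d,x^d)$ be a trajectory of (1) of length $N$ whose input is persistently exciting of order $L+n+1$. Then, for each $\ell\in\mathbb I_{[1,L]}$, the following matrix has full row rank:*

$$\begin{bmatrix}H_1(x^d_{[0,N-\ell-1]})\\ H_\ell(u^d_{[0,N-2]})\end{bmatrix}.\tag{2}$$

In the *offline phase*, a trajectory $(u^d,x^d,y^d)$ of length $N$ is recorded. Its input is known exactly, while its states and outputs are stored as

$$\tilde x^d(k)=x^d(k)+\varepsilon_x^d(k),\qquad \tilde y^d(k)=y^d(k)+\varepsilon_y^d(k).\tag{3}$$

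Here $\|\varepsilon^d_x(k)\|_\infty\le\bar\varepsilon^d_x$ and $\|\varepsilon^d_y(k)\|_\infty\le\bar\varepsilon^d_y$. We put $\bar\varepsilon^d=\max\{\bar\varepsilon_x^d,\bar\varepsilon_y^d\}$.

In the *online phase*, the estimator receives all inputs and the noisy outputs

$$\tilde y(k)=Cx(k)+Du(k)+v(k),\qquad k\in\Omega,\tag{4}$$

where $\Omega$ is an infinite set of nonnegative integers.

## 3. The Sample- and Data-based MHE Scheme

We recall the estimator of Wolff et al. (2025). Its parameters are a horizon $L\ge1$, a discount factor $\eta\in[0,1)$, matrices $P_2\succ0$ and $R\succeq0$, weights $c_\alpha,c_{\sigma^x}>0$, a constraint set $\mathbb X$, and an initial guess $\hat x(0)\in\mathbb X$.

At time $t\ge1$, put $\ell=\min\{t,L\}$, $s=t-\ell$ and $\Omega_t=\Omega\cap\mathbb I_{[s,t-1]}$. For output sequences $w$, define the seminorm

$$\|w\|_W^2=\sum_{k\in\Omega_t}\eta^{t-k-1}\|w(k)\|_R^2.\tag{5}$$

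The decision variables are $\alpha\in\mathbb R^{N-\ell}$, states $\bar x(k)$ and slacks $\sigma^x(k)$ for $k\in\mathbb I_{[s,t]}$, and slacks $\sigma^y(k)$ for $k\in\Omega_t$. The estimator minimizes

$$J=2\eta^\ell\|\bar x(s)-\hat x(s)\|_{P_2}^2+\|\sigma^y\|_W^2+c_{\sigma^x}\|\sigma^x_{[s,t]}\|^2+c_\alpha\big((\bar\varepsilon_x^d)^2+(\bar\varepsilon_y^d)^2\big)\|\alpha\|^2\tag{6a}$$

subject to $\bar x(k)\in\mathbb X$ for all $k\in\mathbb I_{[s,t]}$ and

$$\begin{bmatrix}H_\ell(u^d_{[0,N-2]})\\ H^{\Omega_t}_\ell(\tilde y^d_{[0,N-2]})\\ H_{\ell+1}(\tilde x^d_{[0,N-1]})\end{bmatrix}\alpha=\begin{bmatrix}u_{[s,t-1]}\\ (\tilde y(k)-\sigma^y(k))_{k\in\Omega_t}\\ \bar x_{[s,t]}+\sigma^x_{[s,t]}\end{bmatrix}.\tag{6b}$$

The matrix $H_\ell^{\Omega_t}$ keeps the block rows $k-s$, $k\in\Omega_t$, of $H_\ell$, counted from zero. We write $\Gamma$ for the first term of (6a) and $J^*$ for the optimal value. The estimate $\hat x(t)$ is the component $\bar x(t)$ of any minimizer.

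## 4. Robust Stability Guarantees

We first state the stability notion and the assumptions.

**Definition 2.** An estimator is *sample-based practically robustly exponentially stable* (pRES) if there are $c_1,c_2\ge0$, $\rho_1,\rho_2\in[0,1)$ and $\gamma\in\mathcal K$ with

$$\|x(t)-\hat x(t)\|\le c_1\rho_1^t\|x(0)-\hat x(0)\|+c_2\sum_{k\in\Omega\cap\mathbb I_{[0,t-1]}}\rho_2^{t-k-1}\|v(k)\|+\gamma(\bar\varepsilon^d)$$

for all $t\ge0$, all $x(0),\hat x(0)\in\mathbb X$ and all online noise sequences.

We index the noise by its sampling instant, as the error bound of Wolff et al. (2025, Thm. 1) does.

**Definition 3** (Krauss et al., 2025a). Let $\delta_1,\delta_2,\dots$ be nonnegative integers with finite maximum $\delta_{\max}$. The associated family $K$ consists of the sampling patterns $K_i=\{\delta_i,\ \delta_i+\delta_{i+1},\ \dots\}$, $i\ge1$.

The difference of two solutions of (1) with a common input has the form $A^j\xi$. Sample-based exponential incremental output-to-state stability therefore reads as follows.

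**Assumption 1.** We have $\Omega\in K$, and there is $P_1\succ0$ such that, for all $\xi\in\mathbb R^n$, $j\ge0$ and $K_i\in K$,

$$\|A^j\xi\|_{P_1}^2\le\eta^j\|\xi\|_{P_2}^2+\sum_{k\in K_i\cap\mathbb I_{[0,j-1]}}\eta^{j-k-1}\|CA^k\xi\|_R^2.\tag{7}$$

Wolff et al. (2025) state (7) for $\xi\in\mathbb X-\mathbb X$. By homogeneity, the two versions agree whenever $\mathbb X$ has an interior point. Otherwise the restricted version can be insufficient (Example 2).

**Assumption 2.** The pair $(A,B)$ is controllable, and $u^d_{[0,N-1]}$ is persistently exciting of order $L+n+1$.

**Assumption 3.** The set $\mathbb X$ is compact and contains all online states. All online inputs lie in a compact set $\mathbb U$.

Under these assumptions (6) has a minimizer. Indeed, for fixed $\bar x$ it is a feasible linear least-squares problem whose value is continuous in $\bar x$, and $\mathbb X$ is compact.

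We abbreviate

$$\mu=\lambda_{\max}(P_2,P_1),\qquad\lambda_i=\lambda_{\max}(P_i),\qquad\lambda_R=\lambda_{\max}(R),\qquad S=\sum_{j=0}^{L-1}\eta^j.$$

Taking $j=0$ in (7) gives $P_1\preceq P_2$. Hence $\mu\ge1$ and $\lambda_1\le\lambda_2$.

**Theorem 1.** *Let Assumptions 1–3 hold, let $16\mu^2\eta^L<1$, and let*

$$c_{\sigma^x}\ge2\lambda_2,\qquad c_\alpha\ge(2\lambda_2+\lambda_1/\mu)\,nN.\tag{8a}$$

*If $\bar\varepsilon_y^d>0$, suppose also that*

$$c_\alpha\ge\frac{S}{2}\,\frac{pN\lambda_R}{\mu}.\tag{8b}$$

*Then, for all $t\ge0$,*

$$\begin{aligned}\|x(t)-\hat x(t)\|_{P_1}\le{}&4\sqrt\mu\,\tilde\rho^{\,t}\|x(0)-\hat x(0)\|_{P_2}\\&+\sqrt{8+4\mu}\sum_{k\in\Omega\cap\mathbb I_{[0,t-1]}}\tilde\rho^{\,t-k-1}\|v(k)\|_R+\tilde\gamma(\bar\varepsilon^d),\end{aligned}\tag{9}$$

*where $\tilde\rho=(4\mu)^{1/L}\sqrt\eta<1$ and $\tilde\gamma(r)=gr$. The constant $g>0$ depends only on the noise-free offline data, on $\mathbb X$ and $\mathbb U$, and on $L,\eta,P_1,P_2,R,c_\alpha,c_{\sigma^x}$. In particular, the estimator is sample-based pRES.*

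The proof is in Appendix A.

The hypotheses of Wolff et al. (2025, Thm. 1) include the same horizon inequality and (8a). They also include $L\ge\delta_{\max}$, which we do not need. In place of (8b), they require

$$c_\alpha\ge2\,\frac{\eta-\eta^L}{1-\eta}\,\frac{pN\lambda_R}{\mu}=2(S-1)\,\frac{pN\lambda_R}{\mu}.\tag{10}$$

The statement with these weights follows at once.

**Corollary 1** (Wolff et al., 2025, Thm. 1). *Let Assumptions 1–3, $16\mu^2\eta^L<1$, (8a) and (10) hold. Then (9) holds for some $\tilde\rho\in[0,1)$ and some $\tilde\gamma\in\mathcal K$, which may depend on $\bar\varepsilon^d$. If $\eta\ge1/3$ or $\bar\varepsilon^d_y=0$, it holds with the noise-independent $\tilde\rho$ and $\tilde\gamma$ of Theorem 1.*

*Proof.* If $\eta\ge1/3$, the horizon inequality forces $L\ge2$. Thus $S\ge4/3$, and (10) implies (8b). If $\bar\varepsilon^d_y=0$, then (8b) is not needed. In the remaining case $\bar\varepsilon^d>0$. Since $x(t),\hat x(t)\in\mathbb X$, it suffices to choose $\tilde\gamma(\bar\varepsilon^d)$ larger than the $P_1$-diameter of $\mathbb X$. ∎

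**Remark 1.** The last case says nothing about small offline noise, and Example 1 shows that under (10) a noise-independent $\tilde\gamma$ need not exist. The factor $S-1$ arises in the original proof as a bound on $\sum_{k\in\Omega_t}\eta^{t-k-1}$, where it omits the term $k=t-1$. Restoring that term replaces $2(S-1)$ by $2S$ in (10). Condition (8b) asks for a quarter of this, so Theorem 1 contains the corrected statement for every $\eta$.

## 5. Application to Two Unstable Systems

The following examples justify the two qualifications made in the introduction. They are not used in the proof of Theorem 1.

In both, $A=2I$, $B=I$, $D=0$ and $\delta_i\equiv1$, so $\Omega=\{1,2,\dots\}$. With $\theta=10^{-12}$ and $\mu=2\cdot10^8$, we choose

$$L=3,\quad\eta=10^{-6},\quad P_1=I,\quad P_2=\mu I,\quad R=4/\theta^2,\quad c_{\sigma^x}=2\mu.$$

Then $16\mu^2\eta^L=0.64$. The offline states are recorded exactly, and online $x\equiv0$, $u\equiv0$, $v\equiv0$.

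In each example we shall show that, for $t=s+3$ and every prior with $\|\hat x(s)\|\le1$,

$$J^*\le\tfrac1{16}\cdot2\mu\eta^3\|\hat x(s)\|^2=2.5\cdot10^{-11}\,\|\hat x(s)\|^2.\tag{11}$$

Suppose that (11) holds. Any minimizer then satisfies $\|\bar x(s)-\hat x(s)\|\le\|\hat x(s)\|/4$ and $\|\sigma^x_{[s,t]}\|\le10^{-9}\|\hat x(s)\|$. By (6b), it also satisfies $\bar x(t)+\sigma^x(t)=8(\bar x(s)+\sigma^x(s))$. Hence $\|\hat x(s+3)\|\ge5\|\hat x(s)\|$, and the estimate leaves the unit ball from every $\hat x(0)\ne0$. Letting $\hat x(0)\to0$ shows that (9) requires $\tilde\gamma(\bar\varepsilon^d)\ge1$.

**Example 1 (the weight bound (10)).** Let $n=m=p=1$, $C=\theta$ and $\mathbb X=[-8,8]$. Inequality (7) holds for $j\le1$ because $\mu\eta\ge4$. For $j\ge2$, its term $k=j-1$ equals the left-hand side.

Take $N=10$ and $x^d(0)=0$, and let $u^d$ be the unit pulse at time $5$, which is persistently exciting of order $5$. Let the only offline noise be $\varepsilon^d_y(2)=\epsilon\in(0,\theta]$, with $\bar\varepsilon_x^d=0$ and $\bar\varepsilon_y^d=\epsilon$. The weight $c_\alpha=5\cdot10^{11}$ satisfies (8a) and (10).

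For a prior $q\in[-1,1]$, the point

$$\alpha=q\,(-4\theta/\epsilon,\,-2\theta/\epsilon,\,-\theta/\epsilon,\,0,\,0,\,0,\,1)^\top,\qquad\bar x(s+i)=2^iq,\qquad\sigma^x=0,\qquad\sigma^y=0$$

is feasible, because the offline noise cancels the predicted outputs. Its cost is $c_\alpha(21\theta^2+\epsilon^2)q^2\le1.1\cdot10^{-11}q^2$, so (11) holds. Thus (9) requires $\tilde\gamma(\epsilon)\ge1$, and no single $\tilde\gamma\in\mathcal K$ works for all $\epsilon\in(0,\theta]$.

**Example 2 (detectability on $\mathbb X$ only).** Let $n=m=2$, $p=1$, $C=(\theta\ \ 1)$ and $\mathbb X=[-8,8]\times\{0\}$. As above, (7) holds for all $\xi\in\mathbb X-\mathbb X$. Take offline data satisfying Assumption 2 with $\bar\varepsilon^d=0$, and any $c_\alpha$.

Consider a prior $(q,0)^\top$ with $|q|\le1$. By Lemma 1, some $\alpha$ generates the trajectory $2^iq\,(1,-\theta)^\top$, $i\in\mathbb I_{[0,3]}$, which has zero input and zero output. Assign its first coordinate to $\bar x$ and its second to $\sigma^x$, and put $\sigma^y=0$. This point is feasible and costs $170\mu\theta^2q^2=3.4\cdot10^{-14}q^2$, so (11) holds. Now (9) would require $\tilde\gamma(0)\ge1$, which is impossible.

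## 6. Conclusion

The regularization terms in (6a) pay for replacing the estimated states by an exact system trajectory. After that replacement, the stability bound of Wolff et al. (2025) follows from the triangle inequality and an induction over horizons. The argument does not need $L\ge\delta_{\max}$, and under (8) it gives a linear, noise-independent offline-noise gain for every discount factor.

As in the original theorem, this gain depends on the horizon. We have not addressed whether that dependence can be removed.

## Appendix A. Proof of Theorem 1

Part I rewrites the constraints and bounds the optimal cost. Part II bounds the estimation error by that cost, and Part III iterates over horizons.

Fix $t\ge1$ and use the notation of Section 3. Put

$$e=x-\hat x,\qquad a=\eta^{\ell/2}\|e(s)\|_{P_2},\qquad b=\|v\|_W.$$

**Part I: Feasible points and a candidate solution.**

Let $\alpha=(\alpha_0,\dots,\alpha_{N-\ell-1})^\top$ satisfy the first block row of (6b), and define

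$$(z,\nu^x,\nu^y)(k)=\sum_j\alpha_j\,(x^d,\varepsilon_x^d,\varepsilon_y^d)(k-s+j),\qquad k\in\mathbb I_{[s,t]}.$$

By linearity, $z$ is a state trajectory of (1) for the online input. The other two block rows of (6b) say exactly that

$$z-\bar x=\sigma^x-\nu^x\ \text{ on }\mathbb I_{[s,t]},\qquad\tilde y-Cz-Du=\sigma^y+\nu^y\ \text{ on }\Omega_t.\tag{A.1}$$

Applying the Cauchy–Schwarz inequality to each component gives

$$\|\nu^x(k)\|^2\le r_x:=nN(\bar\varepsilon^d_x)^2\|\alpha\|^2,\qquad\|\nu^y\|_W^2\le r_y:=SpN\lambda_R(\bar\varepsilon^d_y)^2\|\alpha\|^2.\tag{A.2}$$

For the candidate, obtain $\alpha$ by applying the pseudoinverse of (2) to $(x(s),u_{[s,t-1]})$. By Lemma 1, the first block row of (6b) holds and $z(s)=x(s)$, so $z=x$. By Assumption 3, $\|\alpha\|\le\bar\alpha$ for a constant $\bar\alpha>0$ determined by the noise-free data, $L$, $\mathbb X$ and $\mathbb U$.

By (A.1), the choice $\bar x=x$, $\sigma^x=\nu^x$, $\sigma^y=v-\nu^y$ is feasible. Now $\sqrt J$ is a seminorm of $(\bar x(s)-\hat x(s),\sigma^y,\sigma^x,\alpha)$, and for the candidate this vector equals

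$$(e(s),0,0,0)+(0,v,0,0)+(0,-\nu^y,\nu^x,\alpha).$$

The triangle inequality and (A.2) therefore give

$$\sqrt{J^*}\le\sqrt2\,a+b+c\,\bar\varepsilon^d,\qquad c:=\bar\alpha\sqrt{SpN\lambda_R+c_{\sigma^x}(L+1)nN+2c_\alpha}.\tag{A.3}$$

**Part II: Two inequalities for the misfit.**

For any state trajectory $z$ of (1) on $\mathbb I_{[s,t]}$ with the online input, define its *misfit* $M(z)\ge0$ by

$$M(z)^2=\mu\eta^\ell\|z(s)-\hat x(s)\|_{P_2}^2+\|\tilde y-Cz-Du\|_W^2.$$

The true trajectory has $M(x)\le\sqrt\mu\,a+b$.

*The misfit bounds the state difference.* We claim that $\zeta=x-z$ satisfies

$$\|\zeta(t)\|_{P_1}\le\Big(\mu\eta^\ell\|\zeta(s)\|_{P_2}^2+\|C\zeta\|_W^2\Big)^{1/2}\le M(x)+M(z).\tag{A.4}$$

The second step is the triangle inequality. For the first, let $\tau$ be the least element of $\Omega$ with $\tau\ge s$, so that $\tau-s\le\delta_{\max}$. A pattern $K_i$ with $\delta_i=\delta_{\max}$ has no element below $\delta_{\max}$. For this pattern, (7) gives

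$$\|\zeta(k)\|_{P_1}^2\le\eta^{k-s}\|\zeta(s)\|_{P_2}^2,\qquad s\le k\le\min\{\tau,t\}.$$

If $\tau\ge t$, the claim follows because $\mu\ge1$. If $\tau<t$, then $\Omega\in K$ provides a pattern $K_{i'}$ with $\tau+K_{i'}\subseteq\Omega$. Apply (7) with this pattern, $\xi=\zeta(\tau)$ and $j=t-\tau$, and insert

$$\|\zeta(\tau)\|_{P_2}^2\le\mu\|\zeta(\tau)\|_{P_1}^2\le\mu\eta^{\tau-s}\|\zeta(s)\|_{P_2}^2.$$

This proves (A.4).

*The cost bounds the misfit.* Put $\beta=1+2\mu$. We claim that every feasible point, with its trajectory $z$ from Part I, satisfies

$$M(z)^2+2\|z(t)-\bar x(t)\|_{P_1}^2\le\beta J.\tag{A.5}$$

Indeed, (A.1) and (A.2) give

$$\begin{aligned}\mu\eta^\ell\|z(s)-\hat x(s)\|_{P_2}^2&\le\beta\,\big[\,\Gamma+2\lambda_2\|\sigma^x(s)\|^2+2\lambda_2r_x\,\big],\\ \|\tilde y-Cz-Du\|_W^2&\le\beta\,\big[\,\|\sigma^y\|_W^2+r_y/(2\mu)\,\big],\\ 2\|z(t)-\bar x(t)\|_{P_1}^2&\le\beta\,\big[\,2\lambda_2\|\sigma^x(t)\|^2+\lambda_1r_x/\mu\,\big].\end{aligned}$$

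The first line uses $(f_1+f_2+f_3)^2\le3(f_1^2+f_2^2+f_3^2)$, $\eta^\ell\le1$ and $3\mu\le2\beta$. The other two use $(f_1+f_2)^2\le\beta\,(f_1^2+f_2^2/(2\mu))$, and the last also uses $\lambda_1\le\lambda_2$. Since $s\ne t$, conditions (8) show that the three brackets sum to at most $J$. (If $\bar\varepsilon^d_y=0$, then $r_y=0$ and (8b) is not used.) This proves (A.5).

**Part III: Contraction over one horizon.**

Let $z$ belong to the minimizer, so that $\bar x(t)=\hat x(t)$, and put $\kappa=\sqrt{3\beta/2}$. We use (A.4), then $(f_1+f_2)^2\le\frac32(f_1^2+2f_2^2)$ with (A.5), and finally (A.3):

$$\begin{aligned}\|e(t)\|_{P_1}&\le M(x)+M(z)+\|z(t)-\hat x(t)\|_{P_1}\\&\le M(x)+\kappa\sqrt{J^*}\\&\le(\sqrt\mu+\sqrt2\,\kappa)\,a+(1+\kappa)\,b+\kappa c\,\bar\varepsilon^d.\end{aligned}$$

Here $2\kappa^2=6\mu+3\le9\mu$ and $(1+\kappa)^2\le4+\frac43\kappa^2=6+4\mu$. Since $\sqrt\eta\le\tilde\rho$, we obtain

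$$\|e(t)\|_{P_1}\le4\sqrt\mu\,\eta^{\ell/2}\|e(s)\|_{P_2}+\sqrt{8+4\mu}\sum_{k\in\Omega_t}\tilde\rho^{\,t-k-1}\|v(k)\|_R+\kappa c\,\bar\varepsilon^d.\tag{A.6}$$

The horizon condition says that $\tilde\rho^L=4\mu\eta^{L/2}<1$. Set $g=\kappa c/(1-\tilde\rho^L)$. We prove (9) by induction on $t$.

For $t=0$, it follows from $P_1\preceq P_2$. For $1\le t\le L$, it follows from (A.6) with $s=0$ and $\ell=t$. For $t>L$, the first term on the right of (A.6) is at most $\tilde\rho^L\|e(t-L)\|_{P_1}$. Inserting (9) at time $t-L$ and using $\tilde\rho^Lg+\kappa c=g$ gives (9) at time $t$.

Finally, bounding the weighted norms in (9) by Euclidean ones gives the estimate of Definition 2. ∎

## Appendix B. Proof of Lemma 1

This is a polynomial form of the standard Cayley–Hamilton argument; compare van Waarde et al. (2020).

Let $\omega$ denote the forward shift. A left null vector of (2) consists of $\xi\in\mathbb R^n$ and the coefficients of a row polynomial $f$ of degree less than $\ell$ such that

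$$\xi^\top x^d(j)+f(\omega)u^d(j)=0,\qquad j\in\mathbb I_{[0,N-\ell-1]}.$$

Put $\chi(\omega)=\det(\omega I-A)$ and $G(\omega)=\operatorname{adj}(\omega I-A)B$. The state equation gives $\chi(\omega)x^d=G(\omega)u^d$. Applying $\chi(\omega)$ to the relation above yields

$$\big(\xi^\top G(\omega)+\chi(\omega)f(\omega)\big)u^d(j)=0,\qquad j\in\mathbb I_{[0,N-\ell-n-1]}.$$

The polynomial in parentheses has degree less than $\ell+n$, so its coefficients form a left null vector of $H_{\ell+n}(u^d_{[0,N-2]})$. That matrix has full row rank, because its first $N-L-n$ columns form the top $\ell+n$ block rows of $H_{L+n+1}(u^d_{[0,N-1]})$. Hence $\xi^\top G+\chi f=0$.

Since $\deg G<n=\deg\chi$, it follows that $f=0$ and $\xi^\top G=0$. Expanding $\xi^\top G(\omega)/\chi(\omega)=\xi^\top(\omega I-A)^{-1}B$ in powers of $1/\omega$ gives $\xi^\top A^iB=0$ for all $i\ge0$. Controllability now gives $\xi=0$. ∎
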